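# Sharp error bounds for randomized reduced rank operator regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R⁴ algorithm of Turri, Kostic, Novelli and Pontil computes a rank-$r$ regression operator from a Gaussian sketch with $r+s$ columns and $p$ power steps. We determine its worst-case expected excess risk, relative to the optimal risk, up to absolute constants for all $r$, $s$ and $p$. No spectral gap or bound on the kernels is assumed. With an isotropic sketch, fixed $p$ and large $s$, the answer is of order $(r/s)^{2p/(2p+1)}$, and no data-independent sketch has a better order. Deleting the first linear solve of the algorithm restores the order $r/s$ and gives the approximation factor $(1+r/(s-1))^{1/(2p)}$. We also prove two-sided estimates for each individual dataset, which yield the exact rate of convergence in $p$.

## 1. Introduction

Let $\phi:\mathcal X\to\mathcal H$ and $\psi:\mathcal Y\to\mathcal G$ be feature maps into real Hilbert spaces. Given data $(x_i,y_i)_{i\le n}$ and $\gamma>0$, reduced rank regression [2, 3] minimizes

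$$\mathcal R(\mathsf A)=\frac1n\sum_{i=1}^n\|\psi(y_i)-\mathsf A\phi(x_i)\|^2+\gamma\|\mathsf A\|_{\rm HS}^2$$

over operators of rank at most $r$. Write $\mathcal R_r$ for the minimum. The R⁴ algorithm [1] returns a random approximate minimizer $\widehat{\mathsf A}$. We study its excess risk $\Delta=\mathcal R(\widehat{\mathsf A})-\mathcal R_r$, with the data held fixed.

The main results of [1] bound $\mathbb E\Delta$ for two sketches. Theorem 4.3 there uses a *correlated* sketch, whose covariance is the output kernel matrix $L$ and which can be expensive to sample. Theorem 4.5 uses an *isotropic* sketch and gives

$$\mathbb E\Delta\le\|L\|\sum_{j>r}\Big(\frac{\sigma_j}{\sigma_r}\Big)^{4p}\Big[\frac{\sigma_1^2}{\sigma_r^2}+\frac1{s-1}\sum_{i\le r}\Big(\frac{\sigma_r}{\sigma_i}\Big)^{4p}\Big],\tag{1.1}$$

together with a second bound of similar form. Here $\sigma_i$ are the singular values of the whitened cross-covariance operator. These bounds depend on $\|L\|$, contain a term that oversampling does not reduce, and need $\sigma_{r+1}<\sigma_r$ in order to vanish as $p$ grows.

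We replace them by the true worst-case error. Put

$$f_q(x)=(1+x)^{1/q}-1,\qquad \varepsilon(r,s,p)=\begin{cases}f_{2p}(r/s),&s\le r,\\ (r/s)\,f_{2p+1}(s/r),&s>r.\end{cases}$$

Our main result (Theorems 4.3 and 5.1) is that, for the isotropic sketch and all $r,p\ge1$, $s\ge2$,

$$\frac{\varepsilon(r,s,p)}{24}\le\sup_{\text{kernels, data}}\frac{\mathbb E\Delta}{\mathcal R_r}\le35\,\varepsilon(r,s,p).\tag{1.2}$$

For $p=1$, a small relative error $\eta$ therefore requires $s$ of order $r\eta^{-3/2}$. Theorem 4.4 reduces this to $r/\eta$ by a change that saves one linear solve and needs no factorization of $L$.

We then turn to individual datasets. Theorem 4.6 determines the expected excess risk up to absolute constants when the rank is selected by a penalty. At a prescribed rank it does so up to one relative-gap factor, which is independent of $s$, $p$ and the sketch. As a consequence, the convergence factor per power step is exactly $(\sigma_{r+s}\sigma_{r+s+1}/\sigma_r^2)^2$, where [1] gives the upper bound $(\sigma_{r+1}/\sigma_r)^4$.

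**Related work.** With the correlated sketch, R⁴ reduces to ordinary randomized subspace iteration. Its classical analysis [4] treats power steps in the spectral norm. Frobenius bounds involving singular value ratios appear in [5, 6]. The gap-free analyses of subspace and block Krylov iteration in [7, 8] involve a logarithm of the dimension or of an effective dimension. Without power steps, sharp worst-case results are due to Witten and Candès [9] and to Epperly and Webber [10].

The isotropic sketch falls outside these results, because its effective covariance need not commute with the matrix being approximated. Bounds for general covariances are given in [11], on which [1] relies, and in [12]. Both retain a term independent of $s$. Expected Gaussian projectors are estimated under a stable rank condition in [13], and related to the randomized SVD error in [14].

We borrow several ideas:

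- interpolation of leading coordinates and the power trick [4];
- concave matrix functions of a sketched approximation [16];
- splitting the spectrum beyond the target rank [5];
- two-level spectra and rotation averaging for lower bounds [9, 10];
- the leave-one-out formula for a Gaussian projector [14];
- determinant weighting and ratios of elementary symmetric polynomials, from volume sampling [15, 17].

**Structure of the paper.** Section 2 collects preliminaries. Section 3 describes the algorithm and its modification. Section 4 proves the error bounds, and Section 5 gives the matching examples.

**Notation.** Operators are set in sans-serif. We write $\pi(\cdot)$ for the orthogonal projector onto a range, $[\![\cdot]\!]_r$ for a truncated SVD, and $\mathbf e_i$ for coordinate vectors. The $m$th elementary symmetric polynomial of a list, or of the eigenvalues of a matrix, is $\mathcal E_m$, with $\mathcal E_0=1$. The symbol $\asymp$ means equality up to absolute constant factors unless stated otherwise. Throughout, $r,p\ge1$, $s\ge2$ and $k=r+s$.

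## 2. Background and preliminaries

Define the sampling operators by $\mathsf Sh=n^{-1/2}(\langle h,\phi(x_i)\rangle)_i$ and $\mathsf Zg=n^{-1/2}(\langle g,\psi(y_i)\rangle)_i$. Set

$$K=\mathsf{SS}^*,\quad L=\mathsf{ZZ}^*,\quad K_\gamma=K+\gamma I,\quad P=KK_\gamma^{-1},$$
$$\mathsf C_\gamma=\mathsf S^*\mathsf S+\gamma\mathsf I,\qquad\mathsf B=\mathsf C_\gamma^{-1/2}\mathsf S^*\mathsf Z.$$

Completing the square gives [1, Proposition 2.1]

$$\mathcal R(\mathsf A)=\operatorname{tr}L-\|\mathsf B\|_{\rm HS}^2+\|\mathsf{AC}_\gamma^{1/2}-\mathsf B^*\|_{\rm HS}^2.\tag{2.1}$$

Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the nonzero singular values of $\mathsf B$. Put $\lambda_i=\sigma_i^2$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Then $\mathcal R_r=\operatorname{tr}L-\sum_{i\le r}\lambda_i$.

We use the following standard facts.

**Fact 1 (Ky Fan).** Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of the compression of a symmetric matrix $H$ to $\operatorname{Im}Y$. The maximum of $\operatorname{tr}HX$ over rank-$r$ orthogonal projectors $X\preceq\pi(Y)$ is $\sum_{i\le r}\theta_i$. The maximum over $0\preceq X\preceq\pi(Y)$ is $\sum_i(\theta_i)_+$, and it is attained at a projector.

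**Fact 2 (Anderson [18]).** If $z$ is a centered Gaussian vector and $\mathcal C$ is a symmetric convex set, then $\mathbb P(z+m\in\mathcal C)\le\mathbb P(z\in\mathcal C)$ for every $m$.

**Fact 3.** Let $\Gamma\succ0$ be $d\times d$ and $k<d$. The orthogonal complement of the span of $k$ independent $\mathcal N(0,\Gamma)$ vectors has the law of the span of $d-k$ independent $\mathcal N(0,\Gamma^{-1})$ vectors. This follows from $(\Gamma^{1/2}\mathcal V)^\perp=\Gamma^{-1/2}\mathcal V^\perp$ with $\mathcal V$ a uniformly distributed subspace.

**Fact 4.** Let $H$ be a standard $m\times m$ Wishart matrix with $k\ge m$ degrees of freedom. Then $\mathbb E\det H=k!/(k-m)!$. If $h\ge0$ is nondecreasing in the semidefinite order, then
$$\mathbb E[h(H)\det H]\ge\mathbb Eh(H)\;\mathbb E\det H.$$
Indeed, weighting the Wishart density by the determinant adds two degrees of freedom, which amounts to adding an independent positive semidefinite matrix.

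Finally, for $q\ge1$ the function $f_q$ is increasing and concave with $f_q(0)=0$. In particular, $f_q(ax)\le af_q(x)$ for $a\ge1$.

## 3. Randomized reduced rank regression

Let $G\in\mathbb R^{n\times k}$ be standard Gaussian. We consider three ways to form the last iterate $W$, each with an exponent $q$.

| Version | $W$ | $q$ |
|---|---|---|
| isotropic [1] | $(LP)^pG$ | $2p$ |
| correlated [1] | $(LP)^pL^{1/2}G$ | $2p+1$ |
| shortened | $(LP)^{p-1}LG$ | $2p$ |

In each case the estimator is

$$\widehat{\mathsf A}=[\![\pi(\mathsf M)\mathsf B]\!]_r^*\,\mathsf C_\gamma^{-1/2},\qquad\mathsf M=\mathsf C_\gamma^{-1/2}\mathsf S^*W.\tag{3.1}$$

Algorithm 2 of [1] computes it with $p+1$ block solves with $K_\gamma$, $p+1$ block products with $L$, and a $k\times k$ eigenproblem. The shortened version is the isotropic one with the first multiplication by $P$ omitted, so it uses only $p$ solves. We assume exact arithmetic.

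The next lemma refines the operator-to-matrix reduction of [1]. Its point is inequality (3.3), which charges the distortion of the sketch to the optimal risk.

**Lemma 3.1.** *In each version there is a $d\times k$ matrix $Y$ with independent $\mathcal N(0,\Gamma)$ columns such that*

$$\Delta=\sum_{i\le r}(\lambda_i-\theta_i),\tag{3.2}$$

*where $\theta_1\ge\theta_2\ge\cdots$ are the eigenvalues of the compression of $\Lambda$ to $\operatorname{Im}Y$. Here $\Gamma=\Lambda^p\Gamma_0\Lambda^p$, with $\Gamma_0\succ0$ independent of $p$. Moreover, there are numbers $1\le c_i\le\|L\|/\lambda_i$ satisfying*

$$\sum_{i\le r}(c_i-1)\lambda_i+\sum_{j>r}c_j\lambda_j\le\mathcal R_r\tag{3.3}$$

*for which the following hold.*

- *Isotropic:* $\Gamma_{jj}\le\lambda_j^q$ *and* $(\Gamma^{-1})_{ii}\le c_i\lambda_i^{-q}$.
- *Correlated:* $\Gamma=\Lambda^q$.
- *Shortened:* $\Gamma_{jj}=c_j\lambda_j^q$ *and* $(\Gamma^{-1})_{ii}\le\lambda_i^{-q}$.

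*Proof.* Since $\mathsf{SC}_\gamma^{-1}\mathsf S^*=P$, we can write $\mathsf C_\gamma^{-1/2}\mathsf S^*=\mathsf JP^{1/2}$ with $\mathsf J$ isometric on $\operatorname{Im}P$. Thus $\mathsf{BB}^*=\mathsf JP^{1/2}LP^{1/2}\mathsf J^*$, and there is a reduced SVD $P^{1/2}L^{1/2}=U\Lambda^{1/2}V^\top$.

Put $Y=U^\top P^{1/2}W$. As $\operatorname{Im}W\subseteq\operatorname{Im}L$, we have $\mathsf M=\mathsf JUY$. The operator $[\![\pi(\mathsf M)\mathsf B]\!]_r$ is $\mathsf B$ multiplied on the left by an orthogonal projector, and its squared norm is $\sum_{i\le r}\theta_i$. Hence (2.1) gives (3.2).

Let $F_1=P^{1/2}U$ and $F_2=L^{1/2}V\Lambda^{-1/2}$. In the three versions, $Y$ equals $\Lambda^pF_1^\top G$, $\Lambda^{p+1/2}V^\top G$ and $\Lambda^pF_2^\top G$, respectively. We have $F_1^\top F_2=I$ and $F_1^\top F_1\preceq I$, so

$$I\preceq(F_1^\top F_1)^{-1}=F_2^\top\pi(F_1)F_2\preceq F_2^\top F_2.$$

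Take $c_i=(F_2^\top F_2)_{ii}=(V^\top LV)_{ii}/\lambda_i$. The bounds on $c_i$ and $\Gamma$ follow, and $\sum_ic_i\lambda_i\le\operatorname{tr}L$ is (3.3). ∎

If $d\le k$, then $\Delta=0$ almost surely. From now on we assume $d>k$.

## 4. Error bounds

### 4.1. General covariance

In this subsection $\Gamma\succ0$ is arbitrary. The usual analysis interpolates the leading coordinates with a pseudoinverse, which leaves a bias when the rows of $Y$ are correlated. We use the best interpolant instead.

**Lemma 4.1.** *Let $i\le\ell\le k-2$, and let $\nu_j\ge0$ for $j>\ell$. Almost surely, $\operatorname{Im}Y$ contains vectors $x$ whose first $\ell$ coordinates agree with those of $\mathbf e_i$. The minimum over these vectors satisfies*

$$\mathbb E\min_x\sum_{j>\ell}\nu_jx_j^2\le\frac{(\Gamma^{-1})_{ii}}{k-\ell-1}\sum_{j>\ell}\nu_j\Gamma_{jj}.$$

*Proof.* Condition on the rows of $Y$ with indices in $\{1,\dots,\ell\}\setminus\{i\}$. Let the $h=k-\ell+1\ge3$ columns of $Q$ be an orthonormal basis of their common kernel. The conditional means of the other rows are linear combinations of the conditioned rows, so $Q$ annihilates them.

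The remaining rows $y_i$ and $y_j$, $j>\ell$, of $YQ$ therefore form a centered Gaussian matrix with independent, identically distributed columns. We regard these rows as vectors in $\mathbb R^h$. The entries of $y_j$ have variance at most $\Gamma_{jj}$. Gaussian regression gives $y_i=m+z$, where $m$ is a linear combination of the $y_j$, and $z\sim\mathcal N(0,I_h/(\Gamma^{-1})_{ii})$ is independent of them.

For $\epsilon>0$ put $S=\epsilon I+\sum_{j>\ell}\nu_jy_jy_j^\top$. Every $x=YQa$ with $y_i^\top a=1$ is admissible. So the minimum is at most

$$\min_{y_i^\top a=1}a^\top Sa=\frac1{y_i^\top S^{-1}y_i}.$$

Apply Fact 2 conditionally on the $y_j$, and then Cauchy–Schwarz:

$$\mathbb E\frac1{y_i^\top S^{-1}y_i}\le\mathbb E\frac1{z^\top S^{-1}z}\le\mathbb E\frac{z^\top Sz}{\|z\|^4}\le\Big(\epsilon+\sum_{j>\ell}\nu_j\Gamma_{jj}\Big)\frac{(\Gamma^{-1})_{ii}}{h-2}.$$

Let $\epsilon\to0$. ∎

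**Proposition 4.2.** *For $r\le\ell\le k-2$, $\delta\ge0$ and any real $q\ge1$,*

$$\mathbb E\Delta\le2r\delta+\frac1{k-\ell-1}\sum_{i\le r}\sum_{j>\ell}(\lambda_i-\lambda_j-\delta)_+(\Gamma^{-1})_{ii}\Gamma_{jj},\tag{4.1}$$

$$\mathbb E\Delta\le\sum_{j>r}\lambda_j\,f_q\Big(\frac{\Gamma_{jj}}{(s-1)\lambda_j^q}\sum_{i\le r}\lambda_i^q(\Gamma^{-1})_{ii}\Big).\tag{4.2}$$

*Proof.* Suppose that the columns of $\binom{I_r}{T}$ lie in $\operatorname{Im}Y$, and index the rows of $T$ by $j>r$. Let $X$ be the projector onto their span. Then $\sum_{i\le r}(1-X_{ii})=\sum_{j>r}X_{jj}\le r$, and Fact 1 gives

$$\Delta\le\sum_{i\le r}\lambda_i-\operatorname{tr}\Lambda X=\sum_{i\le r}(\lambda_i-\lambda_r)(1-X_{ii})+\sum_{j>r}(\lambda_r-\lambda_j)X_{jj}.\tag{4.3}$$

The leading block of $I-X$ is $I-(I+T^\top T)^{-1}\preceq T^\top T$. The trailing block of $X$ is $T(I+T^\top T)^{-1}T^\top\preceq TT^\top$. Bound each coefficient $a$ on the right of (4.3) by $\delta+(a-\delta)_+$. Since $(a-\delta)_++(b-\delta)_+\le(a+b-\delta)_+$ for $a,b\ge0$, we get

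$$\Delta\le2r\delta+\sum_{i\le r<j}(\lambda_i-\lambda_j-\delta)_+T_{ji}^2.$$

Choosing the $i$th column by Lemma 4.1, with $\nu_j=(\lambda_i-\lambda_j-\delta)_+$, proves (4.1).

For (4.2), let $Z=\binom{-T^\top}{I}$ and $Q=Z(Z^\top Z)^{-1/2}$, so that $I-X=QQ^\top$. Then

$$\operatorname{tr}Q^\top\Lambda Q\le\operatorname{tr}(Q^\top\Lambda^qQ)^{1/q}\le\operatorname{tr}(Z^\top\Lambda^qZ)^{1/q}\le\sum_{j>r}\Big(\lambda_j^q+\sum_{i\le r}\lambda_i^qT_{ji}^2\Big)^{1/q}.$$

The first step is Jensen's inequality in an eigenbasis of $Q^\top\Lambda^qQ$. The second holds eigenvalue by eigenvalue, because $(Z^\top Z)^{-1/2}$ is a contraction. The third is Jensen's inequality in the coordinate basis.

Put $m_j=\Gamma_{jj}\sum_{i\le r}\lambda_i^q(\Gamma^{-1})_{ii}/(s-1)$. Bound the concave function $y\mapsto(\lambda_j^q+y)^{1/q}$ by its tangent at $m_j$, and call the slope $\nu_j$. Choose the columns of $T$ by Lemma 4.1 with these weights and $\ell=r$. The expectation of the last sum is then at most $\sum_{j>r}(\lambda_j^q+m_j)^{1/q}$. By (4.3), $\Delta\le\operatorname{tr}Q^\top\Lambda Q-\sum_{j>r}\lambda_j$, and (4.2) follows. ∎

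This already improves both theorems of [1] on every dataset. For the isotropic sketch, (4.1) with $\delta=0$ and $\ell=r$ gives

$$\mathbb E\Delta\le\frac{\|L\|}{s-1}\sum_{i\le r<j}\Big(1-\frac{\sigma_j^2}{\sigma_i^2}\Big)\Big(\frac{\sigma_j}{\sigma_i}\Big)^{4p},$$

which removes the first term of (1.1) and shrinks the second. The correlated bound shrinks in the same way. For the second bound in each theorem of [1], note that (4.3) also gives $\Delta\le\lambda_1\operatorname{tr}(I-(I+T^\top T)^{-1})$. Concavity and Lemma 4.1 yield $\mathbb E\Delta\le\lambda_1ra/(r+a)$, where $a=\sum_{i\le r<j}(\Gamma^{-1})_{ii}\Gamma_{jj}/(s-1)$. By Lemma 3.1, $a$ is at most the quantity $a_r$ of [1].

### 4.2. Relative error without a gap

**Theorem 4.3.** *For every dataset, the isotropic version satisfies*
$$\mathbb E\Delta\le35\,\varepsilon(r,s,p)\,\mathcal R_r.$$

*Proof.* Write $q=2p$, $R=\mathcal R_r$, $R'=\sum_{j>r}\lambda_j$ and $R''=\sum_{i\le r}(c_i-1)\lambda_i$. By (3.3), $R'+R''\le R$, and hence $R'R''\le R^2/4$.

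We first specialize (4.1). Suppose that $\lambda_j\le\mu$ for all $j>\ell$. Let $z\ge q/(q-1)$ and $\delta=(z-1)\mu$. Differentiation shows that, for $m>1$ and $u,v>0$,

$$(v-u)_+\,v^{-m}\le u^{1-m}/m.$$

Apply this with $v=\lambda_i/\lambda_j$ and $u=1+\delta/\lambda_j\ge z$ to the terms

$$g_{ij}:=(\lambda_i-\lambda_j-\delta)_+(\lambda_j/\lambda_i)^q=\lambda_j(v-u)_+v^{-q}=\lambda_i(v-u)_+v^{-q-1}.$$

Taking $m=q$ and then $m=q+1$, we obtain

$$g_{ij}\le\frac{\lambda_jz^{1-q}}q,\qquad g_{ij}\le\frac{\lambda_iu^{-q}}{q}=\frac{\lambda_i\lambda_j(u-1)u^{-q}}{q\delta}\le\frac{\lambda_i\lambda_jz^{-q}}{q\mu}.$$

The last step uses that $(u-1)u^{-q}$ decreases for $u\ge q/(q-1)$.

By Lemma 3.1, the double sum in (4.1) is at most $\sum g_{ij}+\sum(c_i-1)g_{ij}$. Use the first estimate on the first sum and the second estimate on the second. Since $1/q\le(z-1)/z$, this gives

$$\mathbb E\Delta\le(z-1)\Big[2r\mu+\frac{rRz^{-q}+R^2z^{-q-1}/(4\mu)}{k-\ell-1}\Big].\tag{4.4}$$

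As $q\ge2$, the condition $z\ge q/(q-1)$ holds whenever $z^q\ge4$.

*Case 1: $s>r$.* Take $\ell=r+\lceil s/2\rceil-1$. Then $k-\ell-1=\lfloor s/2\rfloor\ge s/3$. For $j>\ell$ we have $\lambda_j\le R'/\lceil s/2\rceil$, so we may take $\mu=2R/s$. Let $z^{q+1}=1+7s/r\ge8$, which implies $z^q\ge4$. The bracket in (4.4) is at most $(4+\frac34+\frac3{56})rR/s\le5rR/s$. Also $z-1\le7f_{q+1}(s/r)$, and the claim follows.

*Case 2: $s\le r$ and $\lambda_r\le R/r$.* Take $\ell=r$, $\mu=R/r$ and $z^q=1+3r/s\ge4$. The bracket is at most $2R+\frac{5s}{12(s-1)}R\le3R$, and $z-1\le3f_q(r/s)$.

*Case 3: $s\le r$ and $\lambda_r>R/r$.* Now $\sum_{i\le r}c_i\le r+R''/\lambda_r\le2r$. So (4.2) gives $\mathbb E\Delta\le R'f_q(2r/(s-1))\le4Rf_q(r/s)$. ∎

The slow rate in Case 1 comes from the factors $c_i$ on the leading directions. The shortened version moves these factors to the trailing directions, where the optimal risk pays for them in full.

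**Theorem 4.4.** *For every dataset, the shortened version ($q=2p$) and the correlated version ($q=2p+1$) satisfy*

$$\mathbb E\,\mathcal R(\widehat{\mathsf A})\le\Big(1+\frac r{s-1}\Big)^{1/q}\mathcal R_r.$$

*Proof.* In both versions $\Gamma_{jj}\le c_j\lambda_j^q$ and $(\Gamma^{-1})_{ii}\le\lambda_i^{-q}$. By (4.2) and (3.3),

$$\mathbb E\Delta\le\sum_{j>r}\lambda_jf_q\Big(\frac{c_jr}{s-1}\Big)\le f_q\Big(\frac r{s-1}\Big)\sum_{j>r}c_j\lambda_j\le f_q\Big(\frac r{s-1}\Big)\mathcal R_r.\qquad∎$$

### 4.3. Two-sided bounds for a given dataset

For a $d\times d$ matrix $\Sigma\succ0$, set $\tau_m=\mathcal E_m(\Sigma)/\mathcal E_{m-1}(\Sigma)$. By Newton's inequalities these ratios are nonincreasing in $m$. Define

$$\Psi_\Sigma(w)=\int_0^1\prod_{m=k-1}^{k+1}\Big(1+\frac{uw}{\tau_m}\Big)^{-1/2}du.$$

**Proposition 4.5.** *Let $3\le k<d$, and let $Y$ have $k$ independent $\mathcal N(0,\Sigma)$ columns. There are absolute constants $c,C>0$ such that*
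$$c\,\Psi_\Sigma(\Sigma)\preceq\mathbb E[I-\pi(Y)]\preceq C\,\Psi_\Sigma(\Sigma).$$

*Proof.* We may take $\Sigma$ diagonal. Changing the signs of rows shows that $\mathbb E\pi(Y)$ is then diagonal. Fix a diagonal entry $w$ of $\Sigma$, and let $b=(b_1,\dots,b_{d-1})$ list the others. By the Sherman–Morrison formula, the corresponding entry of $I-\pi(Y)$ is $1/(1+w\xi)$, where

$$\xi=g^\top S^{-1}g,\qquad S=\sum_jb_jg_jg_j^\top,$$

and $g,g_1,\dots,g_{d-1}$ are independent standard Gaussian vectors in $\mathbb R^k$. Put $y_l=\mathcal E_{k-l}(b)/\mathcal E_{k-l+1}(b)$, which is nonincreasing in $l$. Steps 1 and 2 below hold for every $1\le k<d$.

*Step 1: lower tail of $\xi$.* Let $1\le l\le\min(3,k)$ and $m=k-l$. The function

$$f(S)=\frac1{\mathcal E_l(S^{-1})}=\frac{\det S}{\mathcal E_m(S)}$$

is orthogonally invariant and nondecreasing in the semidefinite order. By Cauchy–Binet,

$$\mathcal E_m(S)=\sum_{|J|=m}\Big(\prod_{j\in J}b_j\Big)\det H_J,$$

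where $H_J$ is the Gram matrix of $(g_j)_{j\in J}$.

The law of $\sum_{j\notin J}b_jg_jg_j^\top$ is orthogonally invariant. Hence $\mathbb E[f(S)\mid(g_j)_{j\in J}]$ is a nondecreasing function of the nonzero eigenvalues of $\sum_{j\in J}b_jg_jg_j^\top$. These are the eigenvalues of $\operatorname{diag}(b_J)^{1/2}H_J\operatorname{diag}(b_J)^{1/2}$, so the conditional expectation is a nondecreasing function of $H_J$. Applying Fact 4 for each $J$ and summing gives $\mathbb E\det S\ge\mathbb Ef(S)\,\mathbb E\mathcal E_m(S)$, that is,

$$\mathbb Ef(S)\le\frac{l!}{y_1\cdots y_l}.$$

For $x>0$,

$$\mathbb P(\xi\le x\mid S)\le\sqrt e\;\mathbb E[e^{-\xi/(2x)}\mid S]=\sqrt e\,\det(I+S^{-1}/x)^{-1/2}\le\sqrt{e\,x^lf(S)}.$$

Therefore

$$\mathbb P(\xi\le x)\le5\prod_{j\le l}(x/y_j)^{1/2}.\tag{4.5}$$

*Step 2: upper tail of $\operatorname{tr}S^{-1}$.* By Fact 3, $\xi$ has the law of $1/\xi'$, where $\xi'$ is built in the same way from the weights $1/b_j$ in dimension $d-k$. The analogue of $y_1$ for $\xi'$ is
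$$\mathcal E_{d-k-1}(1/b)/\mathcal E_{d-k}(1/b)=1/y_1.$$
So (4.5) gives $\mathbb P(\xi\ge x)\le5\sqrt{y_1/x}$.

Given $S$, the variable $\xi$ has mean $\operatorname{tr}S^{-1}$ and second moment at most $3(\operatorname{tr}S^{-1})^2$. By the Paley–Zygmund inequality it exceeds half its mean with probability at least $1/12$. Hence there is an absolute constant $\kappa$ such that

$$\mathbb P(\operatorname{tr}S^{-1}>\kappa y_1)\le1/6.\tag{4.6}$$

*Step 3: a converse to (4.5).* Put $\beta(x)=\prod_{l=1}^3\min(1,x/y_l)^{1/2}$. By (4.5), $\mathbb P(\xi\le x)\le5\beta(x)$.

Let $z_1\ge\dots\ge z_k$ be the eigenvalues of $S^{-1}$. By interlacing, $\sum_{j\ge l}z_j$ is at most the trace of the inverse of the leading principal submatrix of $S$ of order $k-l+1$. Apply (4.6) in dimensions $k$, $k-1$ and $k-2$. With probability at least $1/2$,

$$z_1\le\kappa y_1,\qquad z_2\le\kappa y_2,\qquad\sum_{j\ge3}z_j\le\kappa y_3.$$

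Given $S$, write $\xi=\sum_jz_j\zeta_j^2$ with independent standard normal variables $\zeta_j$. On the event above, $\sum_{j\ge3}z_j\zeta_j^2\le2\kappa y_3$ with conditional probability at least $1/2$, by Markov's inequality. Thus, for $x\ge y_3$ and an absolute constant $c'>0$,

$$\mathbb P(\xi\le4\kappa x)\ge\tfrac14\,\mathbb P(y_1\zeta_1^2\le x)\,\mathbb P(y_2\zeta_2^2\le x)\ge c'\beta(x).$$

*Step 4: integration.* For $a\in\{1,4\kappa\}$,

$$\mathbb E\frac1{1+w\xi}\asymp\mathbb E\min\Big(1,\frac a{w\xi}\Big)=\int_0^1\mathbb P\Big(\xi\le\frac a{wu}\Big)du.$$

Let $\varphi(u)=\beta(1/(wu))$ and $u_0=\min(1,1/(wy_3))$. By Step 3, the expectation lies between constant multiples of $\int_0^{u_0}\varphi$ and $\int_0^1\varphi$. The function $\varphi$ is nonincreasing, and it is proportional to $u^{-3/2}$ on $[u_0,1]$. So $\int_{u_0}^1\varphi\le2u_0\varphi(u_0)\le2\int_0^{u_0}\varphi$, and

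$$\mathbb E\frac1{1+w\xi}\asymp\int_0^1\prod_{l=1}^3(1+uwy_l)^{-1/2}du.$$

Finally, let $\tau_m'=\mathcal E_m(b)/\mathcal E_{m-1}(b)$. From $\mathcal E_m(\Sigma)=\mathcal E_m(b)+w\mathcal E_{m-1}(b)$ we get

$$\tau_{m+1}=\tau_m'\,\frac{\tau_{m+1}'+w}{\tau_m'+w}.$$

As $0\le\tau'_{m+1}\le\tau'_m$, this implies $wy_l\le w/\tau_{k+2-l}\le1+wy_l$. Replacing $y_l$ by $1/\tau_{k+2-l}$ therefore changes each factor of the integrand by at most $\sqrt2$. ∎

Now fix a rank penalty $t>0$. Let $\widehat{\mathsf A}_m$ be the estimator (3.1) truncated at rank $m$, with the same sketch for all $m$. By (3.2), the excess penalized risk is

$$\Delta_t:=\min_{m\ge0}\big[\mathcal R(\widehat{\mathsf A}_m)+tm\big]-\min_{m\ge0}\big[\mathcal R_m+tm\big]=\sum_i(\lambda_i-t)_+-\sum_i(\theta_i-t)_+.$$

For each $i$ with $\lambda_i>t$, let $N_i=(\lambda_i-t)I+(tI-\Lambda)_+$ and $\Sigma_i=N_i^{1/2}\Gamma N_i^{1/2}$. Define the deterministic quantity

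$$\Phi(t)=\sum_{i:\,\lambda_i>t}(\lambda_i-t)\,\big[\Psi_{\Sigma_i}(\Sigma_i)\big]_{ii}.$$

**Theorem 4.6.** *There are absolute constants $c,C>0$ such that, for all $\Lambda$, all $\Gamma\succ0$ and all $t>0$,*
$$c\,\Phi(t)\le\mathbb E\Delta_t\le C\,\Phi(t).$$
*If $\lambda_r>\lambda_{r+1}$, then also*
$$c\,\Phi(\lambda_{r+1})\le\mathbb E\Delta\le\frac{C\lambda_r}{\lambda_r-\lambda_{r+1}}\,\Phi(\lambda_{r+1}).$$

*Proof.* For $\lambda_i>t$ put

$$\rho_i=\min_{x\in\operatorname{Im}Y}(x-\mathbf e_i)^\top N_i(x-\mathbf e_i)=(\lambda_i-t)\big[I-\pi(N_i^{1/2}Y)\big]_{ii}.$$

By Proposition 4.5, $\mathbb E\sum_i\rho_i\asymp\Phi(t)$. For the first claim it suffices to show that

$$\sum_i\rho_i\le\Delta_t\le2\sum_i\rho_i.\tag{4.7}$$

Let $D_+=(\Lambda-tI)_+$ and $D_-=(tI-\Lambda)_+$. By Fact 1,

$$\Delta_t=\min_{0\preceq X\preceq\pi(Y)}\big[\operatorname{tr}D_+(I-X)+\operatorname{tr}D_-X\big].$$

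Take a minimizing projector $X$. Since $D_-\mathbf e_i=0$, the choice $x=X\mathbf e_i$ gives $\rho_i\le(\lambda_i-t)(1-X_{ii})+(XD_-X)_{ii}$. Summing over $i$ proves the left half of (4.7).

For the right half, collect the minimizers defining the $\rho_i$ as the columns of $Z=J+E$, where $J$ has columns $\mathbf e_i$. Put $M=Z^\top Z+E^\top E$. From $\|v\|\le\|Zv\|+\|Ev\|$ we get $M\succeq I/2$. The matrix $X=ZM^{-1}Z^\top$ satisfies $0\preceq X\preceq\pi(Y)$. Moreover,

$$\operatorname{tr}D_-X=\operatorname{tr}M^{-1}E^\top D_-E\le2\operatorname{tr}E^\top D_-E,$$

$$1-X_{ii}=\min_v\big(\|\mathbf e_i-Zv\|^2+\|Ev\|^2\big)\le2\|E\mathbf e_i\|^2.$$

These two estimates give $\Delta_t\le2\sum_i\rho_i$.

For the second claim take $t=\lambda_{r+1}$. Since $\theta_j\le\lambda_j$ for all $j$, we have $\Delta_t=\sum_{i\le r}(\lambda_i-\max(\theta_i,t))\le\Delta$. If $i\le r$ and $\theta_i<t$, then
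$$\lambda_i-\theta_i\le\lambda_i\le\frac{\lambda_r}{\lambda_r-t}(\lambda_i-t).$$
Hence $\Delta\le\lambda_r\Delta_t/(\lambda_r-t)$. ∎

**Corollary 4.7.** *Suppose that $\sigma_r>\sigma_{r+1}$ and $\sigma_{k+1}>0$. In all three versions, with constants that depend on the problem but not on $p$,*

$$\mathbb E\Delta\asymp\Big(1+p\log\frac{\sigma_{k-1}}{\sigma_k}\Big)\Big(\frac{\sigma_k\sigma_{k+1}}{\sigma_r^2}\Big)^{2p}.$$

*Proof.* In this proof, constants may depend on everything except $p$. Take $t=\lambda_{r+1}$. Each $\Sigma_i=\Lambda^pN_i^{1/2}\Gamma_0N_i^{1/2}\Lambda^p$ lies between constant multiples of $\Lambda^{2p}$. Its ratios therefore satisfy $\tau_m\asymp\lambda_m^{2p}$.

Write $\Psi_{\Sigma_i}(w)=w^{-1}\int_0^wh_i$, where $h_i(y)=\prod_{m=k-1}^{k+1}(1+y/\tau_m)^{-1/2}$. Splitting the integral at $\tau_{k+1}\le\tau_k\le\tau_{k-1}$ shows that

$$I_i:=\int_0^\infty h_i\;\asymp\;\int_0^{\tau_{k-1}}h_i\;\asymp\;\sqrt{\tau_k\tau_{k+1}}\,\Big(1+\log\frac{\tau_{k-1}}{\tau_k}\Big).$$

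Since $\Psi_{\Sigma_i}(\Sigma_i)\preceq I_i\Sigma_i^{-1}$, the $i$th term of $\Phi(t)$ is at most a constant times $I_i\lambda_r^{-2p}$.

Conversely, $\Psi_{\Sigma_r}$ is convex, being an integral of log-convex functions. Jensen's inequality gives $[\Psi_{\Sigma_r}(\Sigma_r)]_{rr}\ge\Psi_{\Sigma_r}(w)$ with $w=(\Sigma_r)_{rr}\asymp\lambda_r^{2p}$. This $w$ is at least a constant times $\tau_{k-1}$, and $h_r$ is decreasing. So $\Psi_{\Sigma_r}(w)$ is at least a constant times $I_r\lambda_r^{-2p}$. Theorem 4.6 completes the proof. ∎

## 5. Worst-case examples

Two examples with linear kernels show that Theorems 4.3 and 4.4 have the right order for all parameter values.

**Theorem 5.1.** *Fix $r,s,p$ and $\gamma$. Consider the supremum of $\mathbb E\Delta/\mathcal R_r$ over datasets with linear kernels, $n=r+2s$ points and $\mathcal R_r>0$.*

1. *In each version it is at least $f_q(r/s)/24\ge f_q(r/(s-1))/48$.*
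2. *In the isotropic version it is at least $\varepsilon(r,s,p)/24$. This remains true if $G$ is replaced by any random $n\times k$ matrix whose law does not depend on the data.*

*Proof.* Every pair $0\preceq P\prec I$, $L\succeq0$ arises from linear kernels: put $K=\gamma P(I-P)^{-1}$, $x_i=\sqrt n\,K^{1/2}\mathbf e_i$ and $y_i=\sqrt n\,L^{1/2}\mathbf e_i$. We may also allow $P\preceq I$. Indeed, replacing $P$ by $\alpha P$ leaves $\operatorname{Im}Y$ unchanged, and $\mathbb E\Delta/\mathcal R_r$ is continuous as $\alpha\uparrow1$.

In both examples $\Lambda=\operatorname{diag}(xI_r,I_{2s})$ with $x>1$. Since $\Lambda-I$ has rank $r$, formula (3.2) becomes

$$\Delta=(x-1)\sum_{i\le r}[I-\pi(Y)]_{ii}.\tag{5.1}$$

*First example.* Let $P=I$ and $L=\Lambda$, with $x^q=w:=2+r/s$. Then $\mathcal R_r=2s$, and $\Gamma=\Lambda^q$ in every version. By Fact 3, $I-\pi(Y)$ has the law of $\pi(Z)$, where $Z$ has independent rows $z_j\sim\mathcal N(0,I_s)$ for $j\le r$ and $z_j\sim\mathcal N(0,wI_s)$ for $j>r$.

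For $i\le r$, project $\mathbf e_i$ onto the vector $Zz_i$ and apply Cauchy–Schwarz:

$$\mathbb E\,\pi(Z)_{ii}\ge\mathbb E\frac{\|z_i\|^4}{\|Zz_i\|^2}\ge\frac{(\mathbb E\|z_i\|^2)^2}{\mathbb E\|Zz_i\|^2}=\frac s{s+1+r+2sw}\ge\frac s{6(r+s)}.$$

With $y=r/s$, this and (5.1) give

$$\frac{\mathbb E\Delta}{\mathcal R_r}\ge\frac{y\,f_q(1+y)}{12(1+y)}.$$

For $y\ge1$ the right side is at least $f_q(y)/24$. For $y<1$, concavity gives $f_q(1+y)/(1+y)\ge f_q(2)/2\ge1/(2q)$. Since $f_q(y)\le y/q$, the same bound follows. This proves part 1, and the isotropic claim for $s\le r$.

*Second example.* Let $s>r$ and $x^{2p+1}=1+s/r$. Take

$$P=\operatorname{diag}(x^{-2p}I_r,\,I_{2s}),\qquad L=\operatorname{diag}(x^{2p+1}I_r,\,I_{2s}).$$

In the isotropic version $\Gamma=\Lambda^{2p}P=I$. The regularization thus cancels all $p$ power steps, and $\operatorname{Im}Y$ is uniformly distributed. By (5.1), $\mathbb E\Delta=(x-1)rs/(r+2s)$. Also $\mathcal R_r=r(x^{2p+1}-x)+2s\le3s$. Therefore

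$$\frac{\mathbb E\Delta}{\mathcal R_r}\ge\frac{(x-1)r}{9s}=\frac{\varepsilon(r,s,p)}9.$$

*Other sketches.* Let $\Omega$ be a data-independent sketch and $O$ an independent Haar orthogonal matrix. Replacing $(K,L)$ by $(O^\top KO,O^\top LO)$ preserves $\mathcal R_r$, and has the same effect on $\Delta$ as replacing $\Omega$ by $O\Omega$. The range of $O\Omega$ is contained in a uniformly distributed $k$-dimensional subspace, and enlarging the range cannot increase $\Delta$. The Gaussian lower bound therefore holds on average over $O$, and hence for some fixed $O$. ∎

## 6. Conclusions

The worst-case relative excess risk of R⁴ is now known up to absolute constants in the rank, the oversampling and the number of power steps. For fixed $p$ and large $s$, the order $(r/s)^{2p/(2p+1)}$ is unavoidable for data-independent sketches. Omitting the first solve gives the order $r/s$ at lower cost. The lower bounds concern this algorithm and do not apply to other methods, such as block Krylov iteration.

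For a given dataset, Theorem 4.6 is sharp up to absolute constants for the rank-penalized risk. At a prescribed rank its upper bound carries the factor $\lambda_r/(\lambda_r-\lambda_{r+1})$, which we have not removed.
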